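# Minimax Bias of Change-Point Location Estimators under Data-Dependent Contamination

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimation of the time at which the mean of a series crosses a known gap of width $\Delta$. The noise distribution is known, but the distance of the mean from the gap and the values of randomly placed outliers may depend on the whole sample. For independent noise with a least favourable pair, such as Huber's, we show that the maximiser of the clipped CUSUM, shifted by a constant, has minimax bias among all estimators up to $O(1/n)$. The limiting minimax bias is half the sum, over all sample sizes, of the error probabilities of the optimal robust test. In the same setting we find, for convex losses, every sample size and every positive prior, an estimator that exactly minimises the prior average of the sum of the worst-case risks of late and early dating. For near epoch dependent noise, $\Delta\to0$, $n\Delta^2\to\infty$ and outlier probability proportional to $\Delta$, we obtain the exact limit of $\Delta^2$ times the minimax bias, without moment or density assumptions.

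KEYWORDS: change-point estimator; minimax bias; outliers; monotone adversary; near epoch dependence

## 1 Introduction

The time of a change in the mean is usually estimated by the point where a cumulative sum (CUSUM) is largest. Hinkley (1970) studied the maximum likelihood estimator, and Bai (1994) the least squares estimator for linear processes. Gerstenberger (2017) maximised the Wilcoxon statistic, which is a cumulative sum of centred ranks. She obtained the rate $O_P(\Delta^{-2})$ for a change of size $\Delta$ in near epoch dependent noise, and found in simulations that a few outliers hardly affect the estimator. This raises the question of how far contamination can displace a change-point estimator, and which estimator is displaced least. For a location parameter Huber (1964) answered it: the median has minimax bias.

Optimality theory has mostly favoured estimators other than the maximiser. The maximum likelihood estimator is asymptotically minimax for the probability of error, see Hu and Rukhin (1995). Under quadratic loss, however, it is outperformed by Bayes estimators, see Ibragimov and Has'minskii (1981), Ritov (1990) and Chan et al. (2021). Under contamination, exact optimality is known for testing two hypotheses (Huber, 1965; Huber and Strassen, 1973) and for sequential detection (Unnikrishnan et al., 2011). For the location of a change, Li and Yu (2021) allow independent, time-varying contamination and obtain rates that are optimal up to logarithmic factors in certain regimes.

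In this paper we determine optimal estimators and exact constants when the contamination may depend on the data. The mean lies below a known gap before the change and above it afterwards, and is otherwise free; Kley et al. (2024) study irregular signals of a related kind. Outliers occur at random times. An adversary who has seen all the noise chooses both the mean and the values of the outliers. This is a monotone adversary in the sense of Blum and Spencer (1995) and Feige and Kilian (2001). Moitra et al. (2016) showed that such an adversary can make a statistical problem strictly harder.

For independent noise we prove that the minimax bias converges to
$$\frac12\sum_{d=1}^\infty e_d ,\tag{1}$$
where $e_d$ is the sum of the two error probabilities of the optimal robust test based on $d$ observations. The maximiser of the clipped CUSUM, shifted by a constant, never has a larger bias than (1). In this model it therefore plays the part of Huber's median. We then treat convex losses, with late and early errors assessed separately. The optimal estimator compares weighted maxima of the likelihood where a Bayes estimator compares weighted sums. Finally, for a small change in near epoch dependent noise, we show that maximisers of CUSUMs of bounded monotone scores come arbitrarily close to the minimax bias.

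All lower bounds come from one construction. The adversary erases everything outside a block of observations, chosen so that the change could equally well be at either end of it. The inequality used for this is of the type in Weber's (1992) proof of the Gittins index theorem. Our weights solve a discrete form of the representation problem of Bank and El Karoui (2004), and for absolute loss they reduce to a constant that appears in Lorden (1977).

The paper is organised as follows. Section 2 states the results and Section 3 evaluates them in examples. Section 4 derives properties of the CUSUM process and proves the theorems. Auxiliary results are proved in Section 5, and those taken from the literature are stated in Section 6.

## 2 Definitions, assumptions and main results

Let $(X_i^0)_{i\in\mathbb Z}$ and $(X_i^1)_{i\in\mathbb Z}$ be stationary processes with known distributions and values in $\bar{\mathbb R}=[-\infty,\infty]$.

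**Definition 2.1.** A random vector $X=(X_1,\dots,X_n)$ is *admissible* for the change-point $k\in\{0,\dots,n\}$, written $X\in\mathcal A_k$, if almost surely
$$X_i\le X_i^0\quad(i\le k),\qquad X_i\ge X_i^1\quad(i>k).\tag{2}$$

Subject to (2), $X$ may depend on both processes in any way. Our main case is the gross error model. Let $(Y_i)$ be stationary noise, and let $(B_i)$ be i.i.d. Bernoulli($\epsilon$) variables independent of it. Put
$$(X_i^0,X_i^1)=\begin{cases}(Y_i-\Delta/2,\ Y_i+\Delta/2),&B_i=0,\\ (+\infty,\ -\infty),&B_i=1.\end{cases}\tag{3}$$
Then (2) says that $X_i$ is arbitrary if $B_i=1$. Otherwise $X_i=Y_i+m_i$, where $m_i\le-\Delta/2$ before the change and $m_i\ge\Delta/2$ after it.

An estimator is a bounded Borel function $T$ on $\bar{\mathbb R}^n$. Its *maximal bias* and the *minimax bias* are
$$b_n(T)=\max_{0\le k\le n}\ \sup_{X\in\mathcal A_k}|\mathrm ET(X)-k|,\qquad b_n^*=\inf_T b_n(T).$$
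Infinite observations are only a convenience. In (3), replacing $\pm\infty$ by $\pm M$ preserves admissibility with probability tending to one as $M\to\infty$. Hence our lower bounds also hold when only real samples are allowed.

We first consider independent noise.

**Assumption 2.1.** There are distinct laws $Q_0,Q_1$ with $dQ_1=e^{s}\,dQ_0$ for a non-decreasing function $s:\bar{\mathbb R}\to\mathbb R$. For $j=0,1$ there is an i.i.d. sequence $(\tilde X_i^j)$ with law $Q_j$, such that
$$\tilde X_i^0\le X_i^0,\qquad \tilde X_i^1\ge X_i^1,\qquad s(\tilde X_i^j)=s(X_i^j).$$

**Example 2.1** (Huber, 1965). In (3) let the $Y_i$ be independent with a positive log-concave density $f$. Put $f_0=f(\cdot+\Delta/2)$ and $f_1=f(\cdot-\Delta/2)$. If $\epsilon>0$ and $(1-\epsilon)\int\max(f_0,f_1)>1$, there are $c'<1<c''$ for which
$$q_0=(1-\epsilon)\max(f_0,f_1/c''),\qquad q_1=(1-\epsilon)\max(f_1,c'f_0)$$
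are densities. The function $s=\log(q_1/q_0)$ is $\log(f_1/f_0)$ clipped to $[\log c',\log c'']$. The outliers of $q_0$ lie where $s$ is maximal and those of $q_1$ where it is minimal. So Assumption 2.1 holds.

Put $L_j=\exp\big(-\sum_{i\le j}s(X_i)\big)$, and let $\hat k$ be the smallest maximiser of $L_j$ over $0\le j\le n$. The error probabilities of the likelihood ratio test are
$$e_d^+=Q_1^d\Big(\sum_{i\le d}s(x_i)<0\Big),\qquad e_d^-=Q_0^d\Big(\sum_{i\le d}s(x_i)\ge0\Big),\qquad e_d=e_d^++e_d^- .$$

**Theorem 2.1.** *Let Assumption 2.1 hold and put $c_0=\frac12\sum_{d\ge1}(e_d^--e_d^+)$. There is a constant $C$, depending only on $Q_0$ and $Q_1$, such that for all $n$*
$$\frac12\sum_{d\ge1}e_d-\frac Cn\ \le\ b_n^*\ \le\ b_n(\hat k+c_0)\ \le\ \frac12\sum_{d\ge1}e_d .$$

Next let $\ell$ be a convex function on $\mathbb Z$ with $\ell(0)=0$ and $\ell(\pm1)>0$. As in Huber (1968), we assess the two directions of error separately. For $T$ with values in $\{0,\dots,n\}$ put
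$$R_k(T)=\sup_{X\in\mathcal A_k}\mathrm E\,\ell\big((T(X)-k)\vee0\big)+\sup_{X\in\mathcal A_k}\mathrm E\,\ell\big((T(X)-k)\wedge0\big).$$
Given positive numbers $\gamma_j$, define for $k\le m$
$$w_{k,m}=\frac{L_k}{\max_{k\le j\le m}\gamma_jL_j},\qquad c_{k,m}=\mathrm E\,w_{k,m},\tag{4}$$
where the expectation is taken for independent $X_{k+1},\dots,X_m$ with law $Q_0$.

Let $\pi_j>0$ be weights on an interval $I$ of integers. For each $t$ with $t,t+1\in I$ put
$$\alpha_j=\alpha_j^t=\pi_j\,|\ell(t+1-j)-\ell(t-j)|,$$
and let $\gamma_j=\gamma_j^t$ solve
$$\sum_{m\ge i}\alpha_mc_{i,m}=1\quad(i>t),\qquad \sum_{k\le i}\alpha_kc_{k,i}=1\quad(i\le t).\tag{5}$$
All indices range over $I$. Lemma 5.1 shows that a solution exists in the two cases below. It does not depend on the data. Define
$$\Theta_t=\sum_{k\le t<m}\alpha_k\alpha_mc_{k,m},\qquad
\hat k_\ell=\sum_{t=0}^{n-1}1\Big\{\max_{t<j\le n}\gamma_j^tL_j>\max_{0\le j\le t}\gamma_j^tL_j\Big\}.\tag{6}$$

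**Theorem 2.2.** *Let Assumption 2.1 hold.*

*(i) Let $I=\{0,\dots,n\}$. Then $\hat k_\ell$ minimises $\sum_k\pi_kR_k(T)$ over all $T$, and the minimum is $\sum_{t=0}^{n-1}\Theta_t$.*

*(ii) Let $\ell$ grow at most polynomially, and take $I=\mathbb Z$, $\pi_j=1$ and $\gamma_j^t=\gamma^0_{j-t}$. Then $R_k(\hat k_\ell)\le\Theta_0<\infty$ for all $n$ and $k$, and $\inf_T\max_kR_k(T)\to\Theta_0$ as $n\to\infty$.*

The ordinary worst-case risk $\sup_{X\in\mathcal A_k}\mathrm E\,\ell(T(X)-k)$ lies between $R_k(T)/2$ and $R_k(T)$. Theorem 2.2 determines its optimal value only within a factor of two.

We now turn to dependent noise. Let $(\xi_j)$ be stationary, with absolute regularity coefficients
$$\beta_k=\mathrm E\sup_{A\in\sigma(\xi_j:\,j\ge k)}\big|\mathrm P(A\mid\xi_j,\ j\le0)-\mathrm P(A)\big|.$$

**Definition 2.2.** A process $Y_j=H((\xi_{j+i})_{i\in\mathbb Z})$ is *near epoch dependent* (NED) with constants $a_k$ if, for each $k$, there is a function $Y_0^{(k)}$ of $\xi_{-k},\dots,\xi_k$ with $\mathrm E\min(1,|Y_0-Y_0^{(k)}|)\le a_k$.

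This includes $L_1$ near epoch dependence and requires no moments.

**Assumption 2.2.** Model (3) holds, and

a) $(Y_j)$ is NED with $\sum_kk^2(\beta_k+\sqrt{a_k})<\infty$;

b) $\Delta=\Delta_n\to0$, $n\Delta^2\to\infty$, and $\epsilon=\kappa\Delta$ for a fixed $\kappa\ge0$.

The conditions on $\beta_k$, $a_k$ and $\Delta_n$ are those of Gerstenberger (2017).

A *score* is a function $g:\bar{\mathbb R}^p\to\mathbb R$, for any $p$, that is non-decreasing in each argument and such that $v\mapsto g(x+v)$, $v\in\mathbb R^p$, has first and second derivatives bounded uniformly in $x$. Scores are bounded and form a convex cone $\mathcal G$. Write $g_j=g(Y_j,\dots,Y_{j+p-1})$ and $Y=(Y_1,\dots,Y_p)$, and let $Y^{i\pm}$ be $Y$ with its $i$th entry replaced by $\pm\infty$. Define
$$\langle f,g\rangle=\sum_{j\in\mathbb Z}\operatorname{Cov}(f_0,g_j),\qquad\sigma^2(g)=\langle g,g\rangle,$$
$$\mu(g)=\sum_{i=1}^p\mathrm E\Big[\partial_ig(Y)-\kappa\big(g(Y^{i+})-g(Y^{i-})\big)\Big],\qquad
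J=\sup_{g\in\mathcal G}\big(2\mu(g)-\sigma^2(g)\big)\in[0,\infty].\tag{7}$$
By scaling, $J$ is the supremum of $\mu(g)^2/\sigma^2(g)$ over the scores with $\mu(g)>0$, or zero if there are none. This is modelled on Huber's (1964) variational definition of Fisher information.

Let $c_g$ be the average of $\mathrm Eg(X_1^0,\dots,X_p^0)$ and $\mathrm Eg(X_1^1,\dots,X_p^1)$. Let $\hat k_g$ be the smallest maximiser of
$$\sum_{i=1}^j\big(c_g-g(X_i,\dots,X_{i+p-1})\big),\qquad 0\le j\le n-p+1 .$$

**Theorem 2.3.** *Let Assumption 2.2 hold. Then, as $n\to\infty$,*

*(i) $\Delta^2\,b_n(\hat k_g)\to2\sigma^2(g)/\mu(g)^2$ for every score $g$ with $\mu(g)>0$;*

*(ii) $\Delta^2\,b_n^*\to2/J$, where $2/0=\infty$ and $2/\infty=0$.*

The lower bounds are not caused by the ends of the sample. If $k$ is known to lie among $n'+1$ consecutive integers, they hold with $n'$ in place of $n$, because the adversary can set all earlier observations to $-\infty$ and all later ones to $+\infty$. They do use the adversary's freedom to move the mean away from the gap. Our estimators require the gap and the noise distribution, and we make no claim about the case where these are unknown.

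## 3 Examples and numerical results

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

**Example 3.1** (outliers only). Let $Y_i=0$ and $0<\epsilon<1/2$ in (3). Assumption 2.1 holds with $Q_0=(1-\epsilon)\delta_{-\Delta/2}+\epsilon\delta_{\Delta/2}$ and its reflection $Q_1$. Consider a simple random walk that steps down with probability $\epsilon$. It visits $-j$, $j\ge0$, on average $(\epsilon/(1-\epsilon))^j/(1-2\epsilon)$ times, counting time zero. Hence
$$b_n^*\to\frac{2\epsilon(1-\epsilon)}{(1-2\epsilon)^2}.$$
Replacing each observation by $\pm\Delta/2$ according to its sign preserves admissibility. In this example the limit is therefore the same if the mean is an exact step and only the outliers are adversarial.

**Example 3.2** (linear losses). In Theorem 2.2(ii) let $\ell(j)=\lambda_+j$ for $j\ge0$ and $\ell(j)=\lambda_-|j|$ for $j<0$. By Lemma 4.2, a constant multiple of $(\alpha_j)$ solves (5). For $\lambda_+=\lambda_-=1$ we obtain $\hat k_\ell=\hat k$ and $\Theta_0=\sum_de_d$. For $\lambda_+<\lambda_-$, the estimator $\hat k_\ell$ is the largest $j$ with $L_j>(\lambda_+/\lambda_-)\max_iL_i$. This is the upper end of a likelihood ratio confidence set, see Siegmund (1988).

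**Example 3.3** (independent normal noise). Let the $Y_i$ be independent $N(0,1)$ and $0<\kappa<\varphi(0)$. Define $r$ by $\mathrm E(Y_1-r)^+=\kappa$ and put $\psi(x)=\max(-r,\min(r,x))$. Integration by parts gives $\mathrm E\,\partial_ig(Y)=\mathrm E\,Y_ig(Y)$. Monotonicity of $g$ gives
$$\mathrm E(Y_i-\psi(Y_i))g(Y)\le\kappa\,\mathrm E\big(g(Y^{i+})-g(Y^{i-})\big).$$
Hence $\mu(g)\le\langle g,\psi\rangle$, and so $J\le\sigma^2(\psi)$. Smooth approximations of $\psi$ give equality:
$$J=\mathrm E\min(Y_1^2,r^2)=2\Phi(r)-1-2r\kappa .$$
The Wilcoxon score $g=\Phi$ has $\sigma^2(g)=1/12$ and $\mu(g)=1/(2\sqrt\pi)-\kappa$. Table 1 compares the two limits in Theorem 2.3. The Wilcoxon score is close to optimal under light contamination, but its drift vanishes at $\kappa\approx0.282$, while $J>0$ up to $\kappa\approx0.399$.

| $r$ | $\infty$ | 2 | 1 | 0.5 | 0.25 |
|---|---|---|---|---|---|
| $\kappa=\epsilon/\Delta$ | 0 | 0.0085 | 0.083 | 0.198 | 0.286 |
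| minimax | 2 | 2.17 | 3.88 | 10.8 | 36.9 |
| Wilcoxon score | 2.09 | 2.23 | 4.22 | 23.5 | $\mu(g)<0$ |

*Table 1: Limit of $\Delta^2$ times the maximal bias for independent normal noise.*

**Example 3.4** (dependent normal noise). Let $\kappa=0$ and let $(Y_j)$ in Assumption 2.2 be Gaussian, with absolutely summable covariances whose sum is $\sigma_Y^2>0$. Integration by parts gives $\sum_j\operatorname{Cov}(g_0,Y_j)=\sigma_Y^2\mu(g)$. The Cauchy–Schwarz inequality yields $J\le\sigma_Y^{-2}$, and smooth truncations of the identity give equality. Thus $\Delta^2b_n^*\to2\sigma_Y^2$. For an AR(1) process with coefficient $0.4$ and standard normal innovations the limit is $5.56$.

## 4 Useful properties of the CUSUM process and proofs of the theorems

The letter $C$ denotes constants whose value may change from line to line.

### 4.1 Weighted blocks

In this subsection $(Z_i)$ are i.i.d. non-degenerate real variables with $\mathrm Ee^{Z_1}=1$, and $L_k/L_m=\exp(Z_{k+1}+\dots+Z_m)$. We define $w_{k,m}$ and $c_{k,m}$ by (4), and put $\rho=\mathrm Ee^{Z_1/2}<1$.

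Let $(Z_i')$ be i.i.d. with law $e^z\,\mathrm P(Z_1\in dz)$. Inserting the factor $L_k/L_m$ in an expectation turns $Z_{k+1},\dots,Z_m$ into $Z_{k+1}',\dots,Z_m'$. For Theorems 2.1 and 2.2 we take $Z_i=s(X_i^0)$ and $Z_i'=s(X_i^1)$. For Theorem 2.3 the $Z_i$ will be normal.

**Lemma 4.1.** *Let $\alpha_j,\gamma_j>0$, $j\in I$, be such that the sums in (5) are at most one.*

*(a) Fix $k\le t$. Let $0=u_t\le u_{t+1}\le\cdots$ be random variables such that, for each $i$, $(Z_j)_{j>i}$ is independent of $(u_j,Z_j)_{j\le i}$. Then*
$$\sum_{m>t}\alpha_m\mathrm E(u_mw_{k,m})\le\sup_m\mathrm E(u_mL_k/L_m).$$

*(b) Fix $m>t$. Let $0=v_{t+1}\le v_t\le\cdots$ be random variables such that, for each $i$, $(Z_j)_{j\le i}$ is independent of $(v_j)_{j\ge i}$. Then*
$$\sum_{k\le t}\alpha_k\mathrm E(v_kw_{k,m})\le\sup_k\mathrm Ev_k .$$

*Suppose that (5) holds. Then there is equality in (a) if $u_i>u_{i-1}$ only when $\gamma_iL_i=\max_{k\le j\le i}\gamma_jL_j$. There is equality in (b) if $v_i>v_{i+1}$ only when $\gamma_iL_i=\max_{i\le j\le m}\gamma_jL_j$.*

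*Proof.* For $k\le i\le m$ we have $w_{k,m}\le(L_k/L_i)w_{i,m}$, with equality if $\gamma_iL_i=\max_{k\le j\le i}\gamma_jL_j$. The variable $w_{i,m}$ is a function of $Z_{i+1},\dots,Z_m$. Writing $u_m$ as the sum of its increments, we obtain
$$\sum_{m>t}\alpha_m\mathrm E(u_mw_{k,m})\le\sum_{i>t}\mathrm E\big[(u_i-u_{i-1})L_k/L_i\big]\sum_{m\ge i}\alpha_mc_{i,m}.$$
The inner sum is at most one. In the last expectation $L_i$ may be replaced by $L_m$ for any $m\ge i$, by independence. Summing the increments proves (a), including the case of equality.

For (b) use $w_{k,m}\le w_{k,i}$, which is an equality if $\gamma_iL_i=\max_{i\le j\le m}\gamma_jL_j$. It bounds the left side by $\sum_{i\le t}\mathrm E(v_i-v_{i+1})\sum_{k\le i}\alpha_kc_{k,i}$. ∎

Put $S_j^+=-(Z_1'+\dots+Z_j')$ and $S_j^-=Z_1+\dots+Z_j$ for $j\ge0$. Let $\tau_+$ be the first maximiser of $S^+$ and $\tau_-$ the last maximiser of $S^-$. Let $D$ be the sum of independent copies of $\tau_+$ and $\tau_-$. In agreement with Section 2, put $e_d^+=\mathrm P(S_d^+>0)$ and $e_d^-=\mathrm P(S_d^-\ge0)$.

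**Lemma 4.2.** *We have $\mathrm E\tau_\pm=\sum_{d\ge1}e_d^\pm$ and $\mathrm ED^2<\infty$. If $\gamma_j=1/\mathrm P(D=0)$ for all $j$, then $c_{k,m}=\mathrm P(D=m-k)$.*

*Proof.* Markov's inequality gives $\mathrm P(S_j^\pm\ge0)\le\rho^j$, so $\tau_\pm$ have geometric tails. Their means follow from Theorem 6.1 by letting the horizon tend to infinity. Put
$$x_j=\mathrm P(S_j^+>S_i^+\text{ for all }i<j),\qquad y_j=\mathrm P(S_j^-\ge S_i^-\text{ for all }i<j).$$
By independence of increments, $\mathrm P(\tau_+=j)=x_j\mathrm P(\tau_+=0)$ and $\mathrm P(\tau_-=j)=y_j\mathrm P(\tau_-=0)$.

Split $\mathrm E(L_0/\max_{0\le i\le d}L_i)$ according to the first maximiser $j$. The condition on $L_0,\dots,L_j$, with the factor $L_0/L_j$, contributes $x_j$. The condition on $L_j,\dots,L_d$ is independent of it and, read backwards from $d$, has probability $y_{d-j}$. Hence the expectation equals $\sum_jx_jy_{d-j}=\mathrm P(D=d)/\mathrm P(D=0)$. ∎

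**Proposition 4.1.** *Let $T_{k,m}$, $0\le k\le m\le n$, be bounded random variables, with each $T_{k,k}$ constant. Assume that for every $i$*

- *$(Z_j)_{j>i}$ is independent of $\{Z_j,T_{k,m}: j\le i,\ m\le i\}$;*
- *$(Z_j)_{j\le i}$ is independent of $\{T_{k,m}:k\ge i\}$.*

*Put $U_k=\max_{m\ge k}T_{k,m}-T_{k,k}$ and $V_k=T_{k,k}-\min_{j\le k}T_{j,k}$. If for all $k$*
$$|T_{k,k}-k|\le b,\qquad \mathrm E(U_kL_k/L_n)+\mathrm EV_k\le2b,\tag{8}$$
*then*
$$b\ge\frac{(n+1)\,\mathrm ED-\mathrm ED^2}{2(n+1+\mathrm ED)} .$$

*Proof.* Take $\alpha_j=1$ and $\gamma_j=1/\mathrm P(D=0)$. By Lemma 4.2 the sums in (5) are at most one for every $t$. Apply Lemma 4.1(a) with $t=k$ and $u_m=\max_{k\le i\le m}T_{k,i}-T_{k,k}$. Apply (b) with $t=m-1$ and $v_k=T_{m,m}-\min_{k\le i\le m}T_{i,m}$. This gives
$$\sum_{m>k}\mathrm E\big[(T_{k,m}-T_{k,k})w_{k,m}\big]\le\mathrm E(U_kL_k/L_n),\qquad
\sum_{k<m}\mathrm E\big[(T_{m,m}-T_{k,m})w_{k,m}\big]\le\mathrm EV_m .$$
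Sum the first inequality over $k$ and the second over $m$, and add. The variables $T_{k,m}$ with $k<m$ cancel, and we obtain
$$\sum_{d=1}^n\mathrm P(D=d)\sum_{k=0}^{n-d}(T_{k+d,k+d}-T_{k,k})\le2b(n+1).$$
In the inner sum all but at most $2d$ of the errors $T_{j,j}-j$ cancel, so it is at least $d(n+1-d-2b)$. This expression is non-positive for $d>n$. Therefore $(n+1-2b)\mathrm ED-\mathrm ED^2\le2b(n+1)$, which is the claim. ∎

### 4.2 Proof of Theorem 2.1

*Upper bound.* Let $X\in\mathcal A_k$. If $\hat k>k$, then $\sum_{j<i\le\hat k}s(X_i)<0$ for all $k\le j<\hat k$. These inequalities remain true with $X_i^1$ in place of $X_i$. So $\hat k-k$ is a strict record time of the walk $S^+$ formed from $X^1_{k+1},X^1_{k+2},\dots$, and hence $\hat k-k\le\tau_+$.

If $\hat k<k$, the same argument shows that $k-\hat k$ is a weak record time of the walk $S^-$ formed from $X^0_k,X^0_{k-1},\dots$. Hence $k-\hat k\le\tau_-$. Thus $-\mathrm E\tau_-\le\mathrm E\hat k-k\le\mathrm E\tau_+$, and Lemma 4.2 gives the bound.

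*Lower bound.* For an estimator $T$ define
$$T_{k,m}(x)=T(-\infty,\dots,-\infty,x_{k+1},\dots,x_m,+\infty,\dots,+\infty),\tag{9}$$
and put $T_{k,m}=T_{k,m}(\tilde X^0)$. The independence conditions of Proposition 4.1 hold.

With $x=\tilde X^1$, the sample in (9) belongs to $\mathcal A_k$, even when $m\ge k$ is chosen from the data. With $x=\tilde X^0$ it belongs to $\mathcal A_m$, even when $k\le m$ is chosen from the data. Therefore $|T_{k,k}-k|\le b_n(T)$,
$$\mathrm E\big[(L_k/L_n)\max_mT_{k,m}\big]=\mathrm E\max_mT_{k,m}(\tilde X^1)\le k+b_n(T),$$
and $\mathrm E\min_jT_{j,k}\ge k-b_n(T)$. So (8) holds with $b=b_n(T)$. Since $\mathrm ED=\sum_de_d$, Proposition 4.1 completes the proof. ∎

### 4.3 Proof of Theorem 2.2

*Lower bound.* Use the samples (9) again. Writing $\ell$ as the sum of its increments, we get
$$\pi_kR_k(T)\ge\sum_{t=k}^{n-1}\alpha_k^t\,\mathrm P\big(\max_mT_{k,m}(\tilde X^1)>t\big)+\sum_{t=0}^{k-1}\alpha_k^t\,\mathrm P\big(\min_jT_{j,k}(\tilde X^0)\le t\big).\tag{10}$$
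Fix $t$. For $0\le k\le t<m\le n$ put
$$u_{k,m}=1\big\{\max_{t<i\le m}T_{k,i}>t\big\},\qquad v_{k,m}=1\big\{\min_{k\le i\le t}T_{i,m}\le t\big\}.$$
Then $u_{k,m}+v_{k,m}\ge1$. In both cases of the theorem, the sums in (5) restricted to $\{0,\dots,n\}$ are at most one. Lemma 4.1 therefore bounds the probabilities in (10) from below, and summation gives
$$\sum_{k=0}^n\pi_kR_k(T)\ge\sum_{t=0}^{n-1}\ \sum_{0\le k\le t<m\le n}\alpha_k^t\alpha_m^t\,c^t_{k,m},\tag{11}$$
where $c^t_{k,m}$ is computed with $\gamma^t$. In case (i) the right side is $\sum_t\Theta_t$. In case (ii) the inner sum tends to $\Theta_0$ as $t$ and $n-t$ tend to infinity. Dividing by $n+1$ gives $\liminf_n\inf_T\max_kR_k(T)\ge\Theta_0$.

*Upper bound.* Fix $t$. For $k\le t<m$ in $I$ let
$$G_{k,m}=\Big\{\max_{t<j\le m}\gamma_jL_j>\max_{k\le j\le t}\gamma_jL_j\Big\}.$$
These events increase in $m$, and their complements increase as $k$ decreases. For $k\le t$ let $p_k^t$ be the probability of $\bigcup_mG_{k,m}$ when $L$ is computed from $(Z_i')$. For $m>t$ let $p_m^t$ be the probability of $\bigcup_kG_{k,m}^c$ when $L$ is computed from $(Z_i)$.

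The indicators $u_m=1_{G_{k,m}}$ and $v_k=1-1_{G_{k,m}}$ jump only at an index where $\gamma_iL_i$ is the running maximum. So Lemma 4.1 holds with equality, and
$$\sum_{j\in I}\alpha_j^tp_j^t=\sum_{k\le t<m}\alpha_k\alpha_m\mathrm E\big[(1_{G_{k,m}}+1_{G_{k,m}^c})w_{k,m}\big]=\Theta_t .\tag{12}$$

Let $\chi_t$ be the $t$th indicator in (6), and let $X\in\mathcal A_k$. Suppose $t\ge k$ and $\chi_t=1$. Then $G_{k,n}$ occurs for $X$. It also occurs for $X^1$, because $L_j/L_m$ is non-decreasing in the observations when $j<m$. Hence $\mathrm E\chi_t\le p_k^t$. In the same way, $\mathrm E(1-\chi_t)\le p_k^t$ for $t<k$.

We have $-\sum_{t<k}(1-\chi_t)\le\hat k_\ell-k\le\sum_{t\ge k}\chi_t$. The absolute increments of $\ell$ do not decrease as we move away from zero, so
$$\pi_k\,\ell\big((\hat k_\ell-k)\vee0\big)\le\sum_{t\ge k}\alpha_k^t\chi_t,\qquad
\pi_k\,\ell\big((\hat k_\ell-k)\wedge0\big)\le\sum_{t<k}\alpha_k^t(1-\chi_t).$$
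Thus $\pi_kR_k(\hat k_\ell)\le\sum_{t=0}^{n-1}\alpha_k^tp_k^t$. In case (i), sum over $k$ and use (12). In case (ii), $\alpha_k^tp_k^t=\alpha^0_{k-t}p^0_{k-t}$, so (12) bounds the sum by $\Theta_0$, which is finite by Lemma 5.1. ∎

### 4.4 Proof of Theorem 2.3

For a function $f$ on $\bar{\mathbb R}^p$, let $\operatorname{Lip}(f)$ be the smallest $\Lambda$ such that $|f(x+v)-f(x)|\le\Lambda\max_i|v_i|$ for all $x$ and all $v\in\mathbb R^p$.

We connect $X^0$ and $X^1$ by a path. Let $(\omega_i)$ be i.i.d. uniform on $(0,1)$ and independent of everything else, and put $\Delta'=\Delta+2\Delta^3$. For $0\le t\le1$ define
$$X_i(t)=\begin{cases}Y_i+(t-\tfrac12)\Delta',&B_i=0,\\-\infty,&B_i=1,\ \omega_i\le t,\\+\infty,&B_i=1,\ \omega_i>t.\end{cases}\tag{13}$$
Then $X_i(0)=X_i^0-\Delta^3$ and $X_i(1)=X_i^1+\Delta^3$.

*Proof of (i).* Let $X\in\mathcal A_k$. Let $\tau_+$ be the first maximiser of the partial sums of $c_g-g(X_i^1,\dots,X^1_{i+p-1})$, $i=k+1,k+2,\dots$. Let $\tau_-$ be the last maximiser of the partial sums of $g(X_i^0,\dots,X^0_{i+p-1})-c_g$, $i=k-p+1,k-p,\dots$. The record argument of Section 4.2 gives
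$$-\tau_--p\le\hat k_g-k\le\tau_+ .$$

By Lemma 5.3, both walks have drift $-\Delta\mu(g)/2+O(\Delta^2)$. If $\tau_\pm\ge m$, the walk is non-negative at some time $j\ge m$. Applying (16) on the ranges $2^im\le j\le2^{i+1}m$ and summing over $i\ge0$, we get
$$\mathrm P(\tau_\pm\ge m)\le C(m\Delta^2)^{-2}.$$
So $\Delta^2\tau_\pm$ are uniformly integrable. By Lemma 5.3 and the continuous mapping theorem, they converge in distribution to the maximiser of $\sigma(g)W(x)-\mu(g)x/2$ over $x\ge0$, where $W$ is a Brownian motion.

If $\sigma(g)=0$, this maximiser is zero. Otherwise its mean is found by applying the same convergence to a walk with independent normal steps and using Lemma 4.2. The mean is
$$\int_0^\infty\Phi\Big(-\frac{\mu(g)\sqrt x}{2\sigma(g)}\Big)dx=\frac{2\sigma^2(g)}{\mu(g)^2}.$$
This bounds the upper limit of $\Delta^2b_n(\hat k_g)$. For the lower limit take $k=0$ and $X=X^1$. Then $\hat k_g\ge0$, and $\hat k_g=\tau_+$ whenever $\tau_+\le n-p+1$. This event has probability tending to one, because $n\Delta^2\to\infty$.

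*Proof of (ii).* Part (i) gives $\limsup\Delta^2b_n^*\le2/J$. For the converse let $J<\infty$, and let $T=T_n$ be estimators with $\Delta^2b_n(T)\to\bar b<\infty$ along a subsequence. We show that $J>0$ and $\bar b\ge2/J$.

Fix $h>0$ and an integer $K\ge1$. Put $N=[h/\Delta^2]$ and $b=\bar b/h$. Divide the first $KN\le n$ time points into $K$ cells of length $N$.

*Step 1: monotone smooth versions of the estimator.* Let $T'$ be $T/N$ clipped to $[0,K]$. For $0\le k\le m\le K$ and a vector $x$ indexed by the cells $k+1,\dots,m$, put
$$\bar T_{k,m}(x)=\sup_{y\ge x}T'(-\infty,\dots,-\infty,y,+\infty,\dots,+\infty).$$
This function is non-increasing in $x$. Let $\zeta_0$ be uniform on $[-\frac12,\frac12]$. Let $\zeta$ be an independent vector with a smooth density and entries in the same interval. Define
$$T_{k,m}(x)=\mathrm E\,\bar T_{k,m}\big(x+\Delta^3(\zeta_0\mathbf 1+\zeta)\big),\qquad\mathbf 1=(1,\dots,1).$$
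Then $-T_{k,m}$ is a score. By monotonicity, a perturbation $v$ is sandwiched between the shifts $\pm\max_i|v_i|\,\mathbf 1$, and these can be absorbed into $\zeta_0$. This gives $\operatorname{Lip}(T_{k,m})\le K\Delta^{-3}$. Moreover,
$$T_{k,m}(X(1))\le\bar T_{k,m}(X^1),\qquad T_{k,m}(X(0))\ge\bar T_{k,m}(X^0).$$

Define $U_k$ and $V_k$ from the $T_{k,m}$ as in Proposition 4.1. By Theorem 6.4, $\max_m\bar T_{k,m}(X^1)$ is approached by values of $T'$ on samples in $\mathcal A_{kN}$. Taking $y=X^0$ shows that $\min_j\bar T_{j,k}(X^0)$ is at least the value of $T'$ on such a sample. Clipping does not increase the difference between a supremum and an infimum. Hence
$$|T_{k,k}-k|\le b+o(1),\qquad \mathrm EU_k(X(1))+\mathrm EV_k(X(0))\le2b+o(1).\tag{14}$$

Suppose $J=0$ and take $K=1$. Lemma 5.4, applied to $1-T_{0,1}$, gives $\mathrm ET_{0,1}(X(0))\le\mathrm ET_{0,1}(X(1))+o(1)$. Therefore
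$$T_{1,1}-T_{0,0}\le\mathrm EV_1(X(0))+\mathrm EU_0(X(1))+o(1).$$
By (14), $1-2b\le4b$, that is $\bar b\ge h/6$. Since $h$ is arbitrary, this is impossible. So $J>0$.

*Step 2: passage to the limit.* There are scores with $\mu(g)=\sigma^2(g)$ arbitrarily close to $J$. For such a score put
$$Z_j(x)=\Delta\sum_i\big(g(x_i,\dots,x_{i+p-1})-c_g\big),$$
where the sum is over the windows contained in cell $j$. By Lemma 5.3 we can let $g$ vary so slowly with $n$ that:

- $(Z_1,\dots,Z_K)$ converges in distribution to independent $N(-hJ/2,hJ)$ variables at $X(0)$, and to independent $N(hJ/2,hJ)$ variables at $X(1)$;
- $\operatorname{Lip}(Z_j)\le\Delta^{-3}$ and $\Delta^{0.05}\|g\|_\infty\to0$.

Along a further subsequence, the vector of all $Z_j$ and $T_{k,m}$ has a limit law $\mathrm P_0$ at $X(0)$ and a limit law $\mathrm P_1$ at $X(1)$. We use the same letters for its limiting coordinates.

The independence conditions of Proposition 4.1 hold under $\mathrm P_0$. For the first, delete the first $q=[\Delta^{-0.95}]$ summands of $Z_{i+1}$, which changes it by $o(1)$. By Lemma 5.2, bounded Lipschitz functions of the two groups of variables then have covariance $O(\beta_{[q/3]}+\Delta^{-5}q^{-6})$, which tends to zero. For the second, delete the last $q$ summands of $Z_i$.

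*Step 3: from $\mathrm P_1$ to $\mathrm P_0$.* Fix $k<K$, and put $S=Z_{k+1}+\dots+Z_K$ and $\theta^2=(K-k)hJ$. We claim that
$$\mathrm E_0(e^SU_k)\le\mathrm E_1U_k .\tag{15}$$
Let $F$ be a smooth function with bounded derivatives and values in $[0,1]$, non-decreasing in $Z_{k+1},\dots,Z_K$ and non-increasing in $T_{k,k+1},\dots,T_{k,K}$. As a function of the observations it is a score with Lipschitz constant $O(\Delta^{-3})$. Lemma 5.4 gives
$$\mathrm E_1F\le\Phi\big(\Phi^{-1}(\mathrm E_0F)+\theta\big).$$
By bounded convergence this extends to continuous $F$ with the same monotonicity, and then to $F=1\{S+\delta\chi>x\}$, where $\chi=K-U_k\in[0,K]$, $\delta>0$ and $x\in\mathbb R$.

The laws of $S$ under $\mathrm P_0$ and $\mathrm P_1$ are $N(\mp\theta^2/2,\theta^2)$, with likelihood ratio $e^S$. By the Neyman–Pearson lemma,
$$\max_{0\le y\le1}\big[\Phi(\Phi^{-1}(y)+\theta)-e^xy\big]=\mathrm P_1(S>x)-e^x\mathrm P_0(S>x).$$
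So $\mathrm E_1F-e^x\mathrm E_0F$ is at most the right side, which means that
$$\mathrm P_1(S\le x<S+\delta\chi)\le e^x\,\mathrm P_0(S\le x<S+\delta\chi).$$
Integration over $x$ gives $\delta\,\mathrm E_1\chi\le\mathrm E_0[e^S(e^{\delta\chi}-1)]$. Divide by $\delta$ and let $\delta\to0$. Since $\mathrm E_0e^S=1$, this proves (15).

*Step 4: conclusion.* By (14), (15) and $U_K=0$, Proposition 4.1 applies under $\mathrm P_0$ with $K$ in place of $n$. For $Z_j\sim N(-hJ/2,hJ)$ we have $e_d=2\Phi(-\sqrt{dhJ}/2)$. Letting $K\to\infty$ gives
$$\bar b\ge h\sum_{d\ge1}\Phi\big(-\sqrt{dhJ}/2\big).$$
As $h\to0$, the right side tends to $\int_0^\infty\Phi(-\sqrt{xJ}/2)\,dx=2/J$. ∎

## 5 Auxiliary results

The first lemma provides the weights in Theorem 2.2.

**Lemma 5.1.** *Under Assumption 2.1, the equations (5) have a positive solution in both cases of Theorem 2.2. In case (ii), $\Theta_0<\infty$.*

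*Proof.* Let $I$ be finite. The equation with index $i>t$ involves only the $\gamma_j$ with $j\ge i$. We have $c_{i,i}=1/\gamma_i$ and $c_{i,m}\le1/\gamma_i$. So its left side decreases continuously from $\infty$ to $0$ as a function of $\gamma_i$. We can therefore solve the equations one at a time, starting at the right end of $I$. The equations with $i\le t$ are solved in the same way from the left end, using $c_{k,i}\le\mathrm E(L_k/L_i)/\gamma_i=1/\gamma_i$.

The solution satisfies $\gamma_i\ge\alpha_i$. Bounding the maximum in (4) from below by the geometric mean of its two end terms gives $c_{k,m}\le\rho^{m-k}/\sqrt{\gamma_k\gamma_m}$. Hence the term with index $j$ in equation $i$ is at most $\rho^{|j-i|}\sqrt{\alpha_j/\gamma_i}$, and
$$\alpha_i\le\gamma_i\le\Big(\sum_j\rho^{|j-i|}\sqrt{\alpha_j}\Big)^2 .$$
In case (ii) the $\alpha_j$ grow at most polynomially. So the solutions on $\{-M,\dots,M\}$ converge coordinatewise along a subsequence, and by dominated convergence the limit solves (5) on $\mathbb Z$. Finally, $\Theta_0\le\sum_{k\le0<m}\rho^{m-k}\sqrt{\alpha_k\alpha_m}<\infty$. ∎

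In the rest of this section Assumption 2.2 holds. We may take $a_k$ non-increasing, and then $a_k=O(k^{-6})$.

**Lemma 5.2.** *Let $f$ and $f'$ be functions of the variables $(Y_i,B_i,\omega_i)$ on two blocks of length at most $p$, at distance $q\ge1$. Suppose that both are bounded by one and have Lipschitz constant at most $\Lambda\ge1$ in the $Y_i$. Then*
$$|\operatorname{Cov}(f,f')|\le C\big(\beta_{[q/3]}+p\Lambda q^{-6}\big).$$

*Proof.* Replace each $Y_i$ by its approximation of order $[q/3]$. This changes $f$ and $f'$ by at most $2p\Lambda a_{[q/3]}$ in $L_1$. Integrate out the independent variables $B_i$ and $\omega_i$, which does not change the covariance. The resulting functions depend on parts of $(\xi_j)$ at distance at least $[q/3]$, so their covariance is at most $4\beta_{[q/3]}$ in absolute value. ∎

**Lemma 5.3.** *Fix a score $g$. Let $X'$ be one of $X^0$, $X(0)$, $X^1$, $X(1)$, and put $g_i'=g(X_i',\dots,X'_{i+p-1})$ and $S_j=\sum_{i=1}^j(g_i'-\mathrm Eg_i')$. Then $\mathrm Eg_1'=c_g\mp\Delta\mu(g)/2+O(\Delta^2)$, with the minus sign for $X^0$ and $X(0)$. Further,*
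$$\mathrm P\big(\max_{j\le m}|S_j|\ge x\big)\le Cm^2/x^4,\tag{16}$$
*where $C$ does not depend on $\Delta$, and $\Delta S_{[x/\Delta^2]}$ converges weakly to $\sigma(g)W(x)$ on compact intervals.*

*Proof.* A window contains two outliers with probability $O(\Delta^2)$. By Taylor expansion,
$$\mathrm Eg(X_1^1,\dots,X_p^1)=\mathrm Eg(Y)+\Delta\sum_i\mathrm E\Big[\tfrac12\partial_ig(Y)+\kappa\big(g(Y^{i-})-g(Y)\big)\Big]+O(\Delta^2).$$
For $X^0$, replace $\frac12$ by $-\frac12$ and $Y^{i-}$ by $Y^{i+}$. The difference of the two expansions is $\Delta\mu(g)+O(\Delta^2)$, and a shift by $\Delta^3$ is absorbed in the remainder. This proves the first claim.

The sequence $(g_i')$ is a bounded functional of $(\xi_j,B_j)$. This process has mixing coefficients $\beta_k$, and the approximation constants are at most $Ca_{k-p}$ for $k\ge p$, uniformly in $\Delta$. Theorems 6.2 and 6.3 give (16) and tightness.

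The covariances of $g_i'-g_i$ tend to zero with $\Delta$, and by Lemma 5.2 they have a summable bound that does not depend on $\Delta$. So the variance of $\Delta\sum_{i\le x/\Delta^2}(g_i'-g_i)$ tends to zero. The finite-dimensional limits are therefore those for $(g_i)$, which are given by Theorem 6.2. ∎

The last lemma bounds the power of monotone tests, although the noise need not have a likelihood.

**Lemma 5.4.** *Let $J<\infty$ and $M\Delta^2\to h'\in(0,\infty)$, and put $\theta=\sqrt{h'J}$. Uniformly over scores $f:\bar{\mathbb R}^M\to[0,1]$ with $\operatorname{Lip}(f)\le\Delta^{-7/2}$,*
$$\mathrm Ef(X(1))\le\Phi\big(\Phi^{-1}(\mathrm Ef(X(0)))+\theta\big)+o(1).$$

*Proof.* Let $f^t(y)$ be the expectation of $f(X(t))$ when $y\in\bar{\mathbb R}^M$ is substituted for $Y$ in (13). Then $f^t$ is a score with the same bounds as $f$. Put $P(t)=\mathrm Ef^t(Y)$. Differentiating both the shift and the probabilities of $\pm\infty$ gives
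$$P'(t)=\Delta'\sum_i\mathrm E\,\partial_if^t(Y)-\frac{\epsilon}{1-\epsilon}\sum_i\mathrm E\big[f^t(Y^{i+})-f^t(Y^{i-})\big].$$
For small $\Delta$ we have $\epsilon/(1-\epsilon)\ge\kappa\Delta'$. Hence
$$P'(t)\le\Delta'\mu(f^t).\tag{17}$$

Fix $\eta>0$ and choose a score $g$ with $J-\eta^2\le\mu(g)=\sigma^2(g)\le J$. For every $\lambda\ge0$, the function $g+\lambda f^t$ is a score. By (7),
$$2\lambda\big(\mu(f^t)-\langle f^t,g\rangle\big)-\lambda^2\sigma^2(f^t)\le\eta^2 .$$
Optimising over $\lambda$ gives
$$\mu(f^t)\le\langle f^t,g\rangle+\eta\,\sigma(f^t).\tag{18}$$

Consider the covariances of disjoint blocks in $\sigma^2(f^t)$ and in $\langle f^t,g\rangle$. Those at distance at most $\Delta^{-0.95}$ contribute $O(\Delta^{-0.95})$. By Lemma 5.2 the others contribute
$$O\Big(1+\Delta^{-11/2}\sum_{q>\Delta^{-0.95}}q^{-6}\Big)=O(\Delta^{-3/4}).$$
Each of the $2M-1$ remaining terms of $\sigma^2(f^t)$ is at most $1/4$. So, for large $n$,
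$$\sigma^2(f^t)\le M,\qquad\Delta'\langle f^t,g\rangle=\mathrm E\big[f^t(Y)S\big]+o(1),\qquad S=\Delta'\sum_{j=1}^M(g_j-\mathrm Eg_j).$$

By Theorem 6.2, $S$ converges in distribution to $N(0,h'\sigma^2(g))$ and has bounded second moments. It can therefore be coupled with a standard normal variable $G$ so that $\mathrm E|S-\sqrt{h'}\sigma(g)G|\to0$. Among variables with values in $[0,1]$ and mean $P(t)$, the covariance with $G$ is largest for the indicator of an upper tail of $G$. Thus $\mathrm E[f^t(Y)G]\le\varphi(\Phi^{-1}(P(t)))$.

Combine this with (17) and (18). Since $\eta$ is arbitrary, we obtain, uniformly in $f$ and $t$,
$$P'(t)\le\theta\,\varphi\big(\Phi^{-1}(P(t))\big)+o(1).$$
For fixed $\delta\in(0,\frac12)$ let $P_\delta$ be $P$ clipped to $[\delta,1-\delta]$. The function $\Phi^{-1}(P_\delta(t))$ is absolutely continuous, with derivative at most $\theta+o(1)$. Hence
$$P(1)\le\Phi\big(\Phi^{-1}(P_\delta(0))+\theta\big)+\delta+o(1).$$
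The map $y\mapsto\Phi(\Phi^{-1}(y)+\theta)$ is uniformly continuous on $[0,1]$. Letting $\delta\to0$ completes the proof. ∎

## 6 Auxiliary results from the literature

The first result is Sparre Andersen's equivalence principle.

**Theorem 6.1** (Feller, 1971, Section XII.8). *Let $S_0=0,S_1,\dots,S_n$ be a random walk with i.i.d. steps. Its first maximiser has the same distribution as $\#\{1\le j\le n:S_j>0\}$. Its last maximiser has the same distribution as $\#\{1\le j\le n:S_j\ge0\}$.*

**Theorem 6.2** (Borovkova et al., 2001, Lemma 2.24; Wooldridge and White, 1988, Corollary 3.2). *Let $(\eta_j)$ be a bounded, centred, stationary functional of an absolutely regular process $(\xi_j)$. Suppose that $\mathrm E|\eta_0-\mathrm E(\eta_0\mid\xi_{-k},\dots,\xi_k)|\le a_k$ and $\sum_kk^2(\beta_k+\sqrt{a_k})<\infty$. Then*
$$\mathrm E\Big(\sum_{j=1}^m\eta_j\Big)^4\le Cm^2,$$
*where $C$ depends only on the bound for $\eta_0$ and on $(a_k)$ and $(\beta_k)$. Further, $m^{-1/2}\sum_{1\le j\le mx}\eta_j$ converges weakly to $\sigma W(x)$, where $\sigma^2=\sum_j\mathrm E\eta_0\eta_j$.*

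For $\sigma=0$ the last statement follows from convergence of the variances, together with the tightness implied by the moment bound.

**Theorem 6.3** (Billingsley, 1999, Theorem 10.2). *If $S_0=0$ and $\mathrm E(S_j-S_i)^4\le C(j-i)^2$ for $0\le i\le j\le m$, then $\mathrm P(\max_{j\le m}|S_j|\ge x)\le C'm^2/x^4$ for $x>0$, where $C'$ depends only on $C$.*

**Theorem 6.4** (Bertsekas and Shreve, 1978, Propositions 7.47 and 7.50). *Let $T$ be a bounded Borel function on $\bar{\mathbb R}^p$. Then $\bar T(x)=\sup_{y\ge x}T(y)$ is universally measurable. For every $\delta>0$ there is a universally measurable map $y(x)\ge x$ with $T(y(x))\ge\bar T(x)-\delta$.*
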